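\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathsf{X}}
\newcommand{\Xw}{\mathsf{X}_{\mathsf w}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\U}{\mathrel{\mathsf{U}}}
\newcommand{\R}{\mathrel{\mathsf{R}}}
\newcommand{\End}{\mathit{end}}
\newcommand{\xnf}{\mathsf{xnf}}
\newcommand{\rmX}{\mathsf{rmX}}
\newcommand{\decomp}{\mathsf{decomp}}
\newcommand{\lab}{\mathit{lab}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\A}{\mathcal A_\psi}
\newcommand{\pre}[1]{\overline{#1}}
\newcommand{\LTLf}{\ensuremath{\mathsf{LTL_f}}}

\title{A Short Correctness Proof for\\ First-Order LTLf Synthesis with Lookback}
\author{Claude}
\date{Autonomous unpublished manuscript}

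\begin{document}
\maketitle

\begin{abstract}
In \LTLf{} modulo theories with lookback, a specification can relate current
data values to those of the preceding instant. Winkler (2025) gave a synthesis
procedure for this logic that iterates first-order winning conditions over an
AND-OR graph. Her main theorem says that, for well-formed properties over any
theory, the procedure is sound, and complete for strategies of bounded length.

We give a short, self-contained proof. It evaluates the node labels directly on
traces and uses one invariant, which the agent maintains for soundness and whose
negation the environment maintains for completeness. Completeness requires two
corrections to the original definitions, concerning final nodes and the counting
of steps, and we show by an example that it fails without them. Soundness holds
with or without the corrections.
\end{abstract}

\section{Introduction}

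In reactive synthesis~\cite{PR89}, an agent must satisfy a temporal
specification whatever inputs its environment supplies. For \LTLf{}, which is
interpreted on finite traces, this amounts to a reachability game on a finite
automaton~\cite{DV15}. In \LTLf{} modulo theories~\cite{GGG22} the atoms are
first-order constraints. With \emph{lookback} they may also mention the previous
value $\pre v$ of a variable $v$, so a position of the game has to store data.

\begin{example}\label{ex:intro}
In each round a rival announces a rational bid $x$, and the agent answers with a
bid $y$. The agent must stay for at least two rounds. From the second round on,
it must exceed both the rival's bid and its own previous bid. This is the
property $\X\G\varphi$ with $\varphi=(y>x\wedge y>\pre y)$. The agent can satisfy
it in two rounds, but not in one.
\end{example}

Winkler~\cite{W25} translates such a property $\psi$ into an AND-OR graph and
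attaches first-order formulas $\Win_0(s),\Win_1(s),\dots$ to its AND-nodes $s$.
Her main result~\cite[Thm.~2]{W25} concerns \emph{well-formed} $\psi$, which do
not look back from the first instant. It states that $\Win_m$ is satisfiable at
the initial node if the agent can win with bound $m$, and that satisfiability in
turn yields an explicit bounded strategy. The proof passes from traces to
sequences of atom sets, then to formula progression, to paths in the graph, and
finally to strategies that continue a given prefix. It takes six lemmas and an
auxiliary theorem, and it imports results on progression~\cite{DFL22} and on
sentential decision diagrams (SDDs)~\cite{D11}.

This paper makes two contributions.
(1)~We prove the theorem from two short lemmas and no imported result. A node
label is already a temporal property, so we evaluate it on the trace itself. This
removes atom sequences, progression and the analysis of SDDs. We then prove
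completeness by letting the environment defeat a given strategy. Each direction
thus follows a single play from the initial node, and no statement about
continuing arbitrary prefixes is needed.
(2)~We correct two definitions under which the completeness claims
of~\cite{W25} are false: there can be final nodes other than $\top$, and the bound
must count steps rather than give the index of the last instant.
Example~\ref{ex:intro} shows that both changes are necessary. We keep the logic,
the graph, the preimage operator and the rule that defines the strategy, and we
add no hypothesis.

Section~\ref{sec:background} fixes notation and Section~\ref{sec:approach}
contains the proof. Section~\ref{sec:decidability} draws a consequence for
unbounded realizability, and Section~\ref{sec:conclusion} concludes.

\paragraph{Related work.}
The procedure and the theorem are Winkler's, and hers is the only earlier proof
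we know of. Her graph adapts the propositional construction of De Giacomo et
al.~\cite{DFL22}, which uses the next normal form of Li et al.~\cite{LRP19}. Our
correction of final nodes restores the acceptance condition of~\cite{DFL22},
namely truth on the empty remainder of the trace (see also~\cite[Prop.~3]{F23}).
Closest to our Lemma~\ref{lem:run} is the propositional translation of Duret-Lutz
et al.~\cite[Thm.~1]{DZP25}. They too read a next operator as an obligation
together with an acceptance bit, and justify this by the expansion laws. The game
argument is the classical one for attractors and their complements~\cite{GTW02},
which underlies \LTLf{} synthesis~\cite{DV15} and symbolic algorithms for
infinite-state games~\cite{AHM01,HD24}. None of these ideas is new here. Our point
is that they apply directly to the graph with lookback and suffice for the theorem.

\section{Background}\label{sec:background}

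We recall the setting of~\cite{W25}.

\paragraph{\LTLf{} modulo theories.}
Fix a many-sorted signature, a theory $\mathcal T$ over it, and an arbitrary
model $M$ of $\mathcal T$. Let $V$ be a finite set of variables and
$\pre V=\{\pre v\mid v\in V\}$. \emph{Properties} are generated by
\[
\psi ::= \top\mid\bot\mid a\mid\neg a\mid\psi\wedge\psi\mid\psi\vee\psi\mid
\X\psi\mid\Xw\psi\mid\psi\U\psi\mid\psi\R\psi ,
\]
where $a$ is a first-order atom with variables in $V\cup\pre V$. We write
$\F\psi$ for $\top\U\psi$ and $\G\psi$ for $\bot\R\psi$. Properties of the form
$\X\theta$ or $\Xw\theta$ are called \emph{next-properties}.

A \emph{trace} is a sequence $\tau=\langle\alpha_0,\dots,\alpha_{n-1}\rangle$,
$n\ge1$, of assignments to $V$ in $M$. At instant $i$, an atom is evaluated with
$\alpha_i(v)$ for $v$ and $\alpha_{i-1}(v)$ for $\pre v$. At instant $0$, atoms
that mention $\pre V$ count as true. Boolean connectives have their usual meaning,
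and for $0\le i<n$:
\begin{itemize}
\item $\tau,i\models\X\theta$ iff $i<n-1$ and $\tau,i+1\models\theta$;
\item $\tau,i\models\Xw\theta$ iff $i=n-1$ or $\tau,i+1\models\theta$;
\item $\tau,i\models\theta_1\U\theta_2$ iff for some $j\in[i,n)$, $\theta_2$
holds at $j$ and $\theta_1$ holds at all $k\in[i,j)$;
\item $\tau,i\models\theta_1\R\theta_2$ iff for all $j\in[i,n)$, $\theta_2$
holds at $j$ or $\theta_1$ holds at some $k\in[i,j)$.
\end{itemize}
We write $\tau\models\psi$ for $\tau,0\models\psi$.

A \emph{label} is built by $\wedge$ and $\vee$ from properties and the literals
$\End$ and $\neg\End$, where $\End$ is a marker that is false at every
instant.\footnote{In~\cite{W25} the marker is called $\mathit{last}$ and is
described as true at the last instant. The rule for $\R$ below is an equivalence
only if the marker is false there too, as is its counterpart in~\cite{DFL22}. The
graph is built syntactically and does not depend on this reading.}
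The \emph{next normal form} map $\xnf$ commutes with $\wedge$ and $\vee$, fixes
$\top$, $\bot$, literals and next-properties, and satisfies
\begin{align*}
\xnf(\theta_1\U\theta_2)&=\xnf(\theta_2)\vee
  \bigl(\xnf(\theta_1)\wedge\X(\theta_1\U\theta_2)\bigr),\\
\xnf(\theta_1\R\theta_2)&=\bigl(\xnf(\theta_2)\vee\End\bigr)\wedge
  \bigl(\xnf(\theta_1)\vee\Xw(\theta_1\R\theta_2)\bigr).
\end{align*}
These rules just separate the case $j=i$ in the semantics of $\U$ and $\R$. So
for every label $\chi$, and however atoms are evaluated,
\begin{equation}\label{eq:xnf}
\tau,i\models\chi\quad\text{iff}\quad\tau,i\models\xnf(\chi).
\end{equation}

A property $\psi$ is \emph{well-formed} if $\xnf(\psi)$ mentions $\pre V$ only
inside next-properties. By~\eqref{eq:xnf}, whether $\tau\models\psi$ then does not
depend on the truth values that lookback atoms receive at instant $0$. We consider
only well-formed $\psi$. We may therefore choose any assignment $\alpha_{-1}$ and
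evaluate atoms at instant $0$ by the same rule as elsewhere, and we do so from now
on.

\paragraph{Reactive synthesis.}
Let $V=X\uplus Y$. Assignments $\beta$ to $X$ are \emph{inputs}, chosen by the
environment, and assignments $\gamma$ to $Y$ are \emph{outputs}, chosen by the
agent. A \emph{strategy} $h$ maps finite sequences of inputs to outputs. Its
\emph{play} on $\beta_0,\beta_1,\dots$ is the infinite sequence of assignments
$\alpha_k=\beta_k\cup h(\beta_0,\dots,\beta_k)$.

\begin{definition}\label{def:real}
A strategy \emph{realizes} $\psi$ in $M$ if each of its plays has a nonempty
prefix that satisfies $\psi$. It does so \emph{within $m$ steps} if each play has
such a prefix of length at most $m$. If this holds for some strategy and some $m$,
then $\psi$ is \emph{boundedly realizable} in $M$.
\end{definition}

\paragraph{Boolean function decomposition.}
A label is a Boolean combination of its \emph{components}: atoms, $\End$, and
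properties whose outermost operator is temporal. We write $\equiv$ for
propositional equivalence, with components treated as independent variables. For a
label $\chi$ and a finite set $C$ of atoms, $\decomp(\chi,C)$ is any finite set of
pairs $(p_j,\chi_j)$ such that
\begin{itemize}
\item the \emph{guards} $p_j$ are Boolean combinations of atoms in $C$, and each
valuation of $C$ satisfies exactly one of them;
\item the \emph{remainders} $\chi_j$ are labels over the components of $\chi$
outside $C$; and
\item $\chi\equiv\bigvee_j(p_j\wedge\chi_j)$.
\end{itemize}
SDDs provide such a set, and so does listing all valuations of $C$. By definition,
\begin{equation}\label{eq:dec}
\text{wherever $p_j$ is true, $\chi$ and $\chi_j$ have the same truth value.}
\end{equation}

\section{Reactive synthesis approach}\label{sec:approach}

Fix a well-formed property $\psi$. Let $C_{\mathit{ag}}$ be the set of its atoms
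that mention a variable of $Y$, and let $C_{\mathit{env}}$ be the set of its other
atoms, whose variables thus lie in $X\cup\pre V$. If all components of a label
$\chi$ are $\End$ or next-properties, $\rmX(\chi)$ is obtained by the simultaneous
replacement of components
\[
\End\mapsto\bot,\qquad \X\theta\mapsto\theta\wedge\neg\End,\qquad
\Xw\theta\mapsto\theta\vee\End ,
\]
where $\neg\bot$ is read as $\top$.

\begin{definition}[AND-OR graph]\label{def:graph}
The graph $\A$ is generated from an AND-node $s_0$ with $\lab(s_0)=\psi$ as
follows. For every AND-node $s$ and every
$(w,\chi')\in\decomp(\xnf(\lab(s)),C_{\mathit{env}})$ there is an edge
$s\xrightarrow{w}t$ to a new OR-node $t$. For every
$(\varsigma,\chi)\in\decomp(\chi',C_{\mathit{ag}})$ there is an edge
$t\xrightarrow{\varsigma}s'$ to an AND-node with label $\xnf(\rmX(\chi))$.
AND-nodes with $\equiv$-equivalent labels are identified. An AND-node is
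\emph{final} if its label becomes a propositional tautology when $\End$ is
replaced by $\top$.
\end{definition}

The two decompositions remove all atoms from the components, so $\rmX(\chi)$ is
defined. The graph is finite, since every component is $\End$ or a subproperty of
$\psi$, possibly prefixed by $\X$ or $\Xw$. Apart from the choice of final nodes,
this is~\cite[Def.~6]{W25}.\footnote{There the node $\top$ is not expanded, which
makes no difference because all its winning conditions are $\top$. Edges leaving
OR-nodes carry the guard, as in the examples and proofs of~\cite{W25}.}

\begin{example}\label{ex:graph}
For $\psi=\X\G\varphi$ from Example~\ref{ex:intro} we have
$C_{\mathit{env}}=\emptyset$, so each AND-node has a single OR-successor, with
guard $\top$. Besides $s_0$ there are AND-nodes $s_1$, $s_2$ and $s_\bot$, labelled
$\xnf(\G\varphi)\wedge\neg\End$, $\xnf(\G\varphi)\vee\End$ and $\bot$. Omitting the
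OR-nodes, the edges are
\[
s_0\xrightarrow{\top}s_1,\quad
s_1\xrightarrow{\varphi}s_2,\quad s_2\xrightarrow{\varphi}s_2,\quad
s_1\xrightarrow{\neg\varphi}s_\bot,\quad s_2\xrightarrow{\neg\varphi}s_\bot,\quad
s_\bot\xrightarrow{\top}s_\bot .
\]
Only $s_2$ is final.
\end{example}

A \emph{configuration} $c=(s,\alpha)$ consists of an AND-node and an assignment to
$V$, which stores the previous values. Given current values $\alpha'$, evaluate
guards with $\alpha$ for $\pre V$ and $\alpha'$ for $V$. Exactly one path
$s\xrightarrow{w}t\xrightarrow{\varsigma}s'$ has both guards true, and we put
$c\cdot\alpha'=(s',\alpha')$. The \emph{run} of a trace or play
$\alpha_0,\alpha_1,\dots$ is given by $c_0=(s_0,\alpha_{-1})$ and
$c_{i+1}=c_i\cdot\alpha_i$. We write $c_i=(s_i,\alpha_{i-1})$.

\begin{lemma}\label{lem:run}
A trace $\tau$ of length $n$ satisfies $\psi$ iff the node $s_n$ of its run is
final.
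\end{lemma}

\begin{proof}
Let $i<n$, and let $\chi$ be the remainder of the second decomposition on the path
taken from $s_i$ to $s_{i+1}$. Both guards on this path hold at instant $i$. So
by~\eqref{eq:xnf} and~\eqref{eq:dec}, $\tau,i\models\lab(s_i)$ iff
$\tau,i\models\chi$. Up to $\equiv$, the label of $s_{i+1}$ arises from $\chi$ by
replacing its components as follows:
\[
\End\mapsto\bot,\qquad \X\theta\mapsto\xnf(\theta)\wedge\neg\End,\qquad
\Xw\theta\mapsto\xnf(\theta)\vee\End .
\]
If $i<n-1$, each component has the same value at $i$ as its replacement has at
$i+1$, by~\eqref{eq:xnf} and since $\End$ is false at both instants. Hence
\[
\tau,i\models\lab(s_i)\quad\text{iff}\quad\tau,i+1\models\lab(s_{i+1}).
\]
If $i=n-1$, the three kinds of component are false, false and true at $i$. These
are the constants to which their replacements reduce when $\End$ is set to $\top$.
Hence
\[
\tau,n-1\models\lab(s_{n-1})\quad\text{iff}\quad s_n\text{ is final}.
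\]
Chaining these equivalences from $\lab(s_0)=\psi$ gives the claim.
\end{proof}

The winning conditions are those of~\cite[Defs.~7 and~8]{W25}.

\begin{definition}[Winning conditions]\label{def:win}
If $\mathcal C$ maps AND-nodes to formulas with free variables in $V$, its
\emph{controllable preimage} is
\[
\Pre_{\mathcal C}(s)=\Bigl(\,\bigwedge_{s\xrightarrow{w}t}\forall X.\Bigl(w\to
\bigvee_{t\xrightarrow{\varsigma}s'}\exists Y.\,
\bigl(\varsigma\wedge\mathcal C(s')\bigr)\Bigr)\Bigr)[\pre V/V],
\]
where $[\pre V/V]$ renames each free $\pre v$ to $v$, avoiding capture. Let
$\Win_0(s)$ be $\top$ for final $s$ and $\bot$ for all other $s$, and put
\[
\Win_{m+1}(s)=\Win_m(s)\vee\Pre_{\Win_m}(s),\qquad
\Win(\A)=\bigvee_{m\ge0}\Win_m(s_0).
\]
\end{definition}

We read $\Win(\A)$ as an infinite disjunction, whether or not it reduces to a
finite one.

\begin{example}\label{ex:win}
In Example~\ref{ex:graph}, $\Win_1(s_1)$ is equivalent to
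$\forall x'\exists y'.\,(y'>x'\wedge y'>y)$, which is true in $\mathbb Q$. Hence
$\Win_2(s_0)$ is true, whereas $\Win_1(s_0)$ is false.
\end{example}

We can now state the main theorem. The strategy $g_m$ is defined just below.

\begin{theorem}[{\cite[Thm.~2]{W25}}, with Definitions~\ref{def:real}
and~\ref{def:graph}]\label{thm:main}
Let $\psi$ be well-formed, let $M$ be any model of $\mathcal T$, and let $m\ge1$.
\begin{enumerate}
\item[(i)] If $\Win_m(s_0)$ is satisfiable in $M$, then $g_m$ realizes $\psi$ in
$M$ within $m$ steps.
\item[(ii)] If some strategy realizes $\psi$ in $M$ within $m$ steps, then
$\Win_m(s_0)$ is satisfiable in $M$. In fact it holds under every assignment.
\item[(iii)] If $\Win(\A)$ is unsatisfiable in $M$, then $\psi$ is not boundedly
realizable in $M$.
\end{enumerate}
\end{theorem}

Let $W_m=\{(s,\alpha)\mid M,\alpha\models\Win_m(s)\}$. Then
$W_0\subseteq W_1\subseteq\cdots$, and $W_0$ consists of the configurations whose
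node is final.

\begin{definition}[Strategy $g_m$]\label{def:strategy}
Take for $\alpha_{-1}$ any assignment that satisfies $\Win_m(s_0)$. The strategy
$g_m$ keeps track of the run. In configuration $c_k$ with $k<m$, it answers the
input $\beta_k$ by an output $\gamma$ with
\[
c_k\cdot(\beta_k\cup\gamma)\in W_{m-k-1},
\]
if there is one. In all other cases it answers arbitrarily.
\end{definition}

In terms of formulas, $g_m$ substitutes $\alpha_{k-1}$ for $\pre V$ and $\beta_k$
for $X$, follows the edge $s_k\xrightarrow{w}t$ whose guard is true, and solves
$\varsigma\wedge\Win_{m-k-1}(s')$ for $Y$ on some edge
$t\xrightarrow{\varsigma}s'$. Any fixed choice of solutions will do.

\begin{lemma}\label{lem:step}
For every configuration $c\notin W_0$ and every $m\ge0$,
\[
c\in W_{m+1}\quad\text{iff}\quad
\text{for every input $\beta$ there is an output $\gamma$ with }
c\cdot(\beta\cup\gamma)\in W_m .
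\]
\end{lemma}

\begin{proof}
Let $c=(s,\alpha)$ and call the right-hand side $P_m$. The guards leaving $s$ do
not mention $Y$, so $\alpha$ and $\beta$ select exactly one edge
$s\xrightarrow{w}t$. Each $\gamma$ then selects exactly one edge
$t\xrightarrow{\varsigma}s'$, and $c\cdot(\beta\cup\gamma)=(s',\beta\cup\gamma)$.
Thus $M,\alpha\models\Pre_{\Win_j}(s)$ says precisely $P_j$. Now
$\Win_{m+1}(s)$ unfolds to $\Win_0(s)\vee\bigvee_{j\le m}\Pre_{\Win_j}(s)$, and
$c\notin W_0$. So $c\in W_{m+1}$ iff $P_j$ holds for some $j\le m$. Since
$W_j\subseteq W_m$ for these $j$, this is equivalent to $P_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) \emph{The agent maintains $c_k\in W_{m-k}$.}
If $s_0$ is final, then $\psi$, which does not contain $\End$, is a tautology, and
every strategy wins in one step. Otherwise consider the run of any play of $g_m$.
It starts in $W_m\setminus W_0$. Whenever $c_k\in W_{m-k}\setminus W_0$, we have
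$k<m$, and Lemma~\ref{lem:step} provides an output as required in
Definition~\ref{def:strategy}, so that $c_{k+1}\in W_{m-k-1}$. Hence $c_n\in W_0$
for some $n$ with $1\le n\le m$. By Lemma~\ref{lem:run}, the prefix of length $n$
satisfies $\psi$.

(ii) \emph{The environment maintains $c_k\notin W_{m-k}$.}
Suppose that some assignment falsifies $\Win_m(s_0)$, and take it as
$\alpha_{-1}$, so that $c_0\notin W_m$. Let $h$ be any strategy. If $k<m$ and
$c_k\notin W_{m-k}$, then $c_k\notin W_0$, and Lemma~\ref{lem:step} provides an
input $\beta_k$ such that $c_k\cdot(\beta_k\cup\gamma)\notin W_{m-k-1}$ for every
$\gamma$. This holds in particular for $\gamma=h(\beta_0,\dots,\beta_k)$. We obtain
a play of $h$ in whose run none of $c_1,\dots,c_m$ lies in $W_0$. By
Lemma~\ref{lem:run}, no prefix of length at most $m$ satisfies $\psi$.

(iii) Every $\Win_m(s_0)$ is a disjunct of $\Win(\A)$, so this follows from (ii).
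\end{proof}

\paragraph{Relation to the original statement.}
A formula is $\mathcal T$-satisfiable iff it is satisfiable in some model $M$ of
$\mathcal T$, and the strategy of~\cite[Def.~10]{W25} plays in such a model. That
strategy is defined when $\Win_K(s_0)=\Win_{K+1}(s_0)$ is satisfiable for some $K$,
and at step $k$ it solves $\varsigma\wedge\Win_{K-k}(s')$. It is therefore
$g_{K+1}$, and the proof of (i) shows both that the solutions it needs exist and
that it wins. The two corrections are as follows.

\emph{Final nodes.} In~\cite{W25} only the node labelled $\top$ is final. Item (i)
holds under that definition too, with the same proof: Lemma~\ref{lem:step} does not
depend on the choice of $\Win_0$, and the node $\top$ is final in our sense. Items
(ii) and (iii) do not. The graph of Example~\ref{ex:graph} has no node $\top$, so
$W_0$ would be empty, and by Lemma~\ref{lem:step} so would every $W_m$. Yet the
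property is realizable within two steps.

\emph{Bounds.} In~\cite[Def.~9]{W25}, bound $m$ allows the instants $0,\dots,m$,
that is, $m+1$ steps. Under that convention the conclusion of (ii) must refer to
$\Win_{m+1}(s_0)$. Indeed, our example has bound $1$ in that sense, while
$\Win_1(s_0)$ is false by Example~\ref{ex:win}. The class of boundedly realizable
properties is the same under both conventions.

\section{Decidability}\label{sec:decidability}

The decidability results of~\cite[Sec.~4]{W25} concern realizability without a
bound, whereas Theorem~\ref{thm:main}(iii) excludes only bounded strategies. The
link is the standard fact that an attractor iteration is exact once it terminates
(see, e.g.,~\cite{HD24}). Here it follows from the same two lemmas.

\begin{theorem}\label{thm:stable}
Let $\psi$ be well-formed and $K\ge1$. Suppose that $\Win_K(s)$ and
$\Win_{K+1}(s)$ are equivalent in $M$ for every AND-node $s$. Then $\psi$ is
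realizable in $M$ iff $\Win_K(s_0)$ is satisfiable in $M$.
\end{theorem}

\begin{proof}
If $\Win_K(s_0)$ is satisfiable, apply Theorem~\ref{thm:main}(i). Otherwise
$c_0\notin W_K$. Since $W_K=W_{K+1}$, Lemma~\ref{lem:step} provides for each
$c\notin W_K$ an input after which every output leads outside $W_K$ again. So every
strategy has a play whose run never meets $W_0$. By Lemma~\ref{lem:run}, no prefix
of this play satisfies $\psi$.
\end{proof}

If $M$ has a decidable first-order theory, the hypothesis can be tested for
$K=1,2,\dots$ in turn. Realizability in $M$ is then decidable on every class of
well-formed properties for which the iteration stabilizes at all nodes.
Stabilization at $s_0$ alone is not enough, as the following example in the spirit
of~\cite[Ex.~9]{W25} shows.

\begin{example}
Over $\mathbb Z$, let $\psi=\F(x\le0)\vee\X\F(x\ge\pre x)$ with $x\in X$. Every
strategy realizes $\psi$, because positive integers cannot decrease forever. None
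does so within $m$ steps, as the inputs $m,m-1,\dots,1$ show. By
Theorem~\ref{thm:main}(i), all formulas $\Win_m(s_0)$ are false in $\mathbb Z$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

With final nodes and bounds corrected, soundness and bounded completeness of
Winkler's procedure for well-formed properties rest on two facts. The graph accepts
exactly the traces that satisfy the property, and the controllable preimage
describes one round of the game. The proof uses no assumption on the theory, and it
needs neither compression nor canonicity of the decompositions. An implementation
may therefore split labels by any method that meets the three conditions of
Section~\ref{sec:background}.

\end{document}
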